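# The Retrieval Capacity Gained by Dropping Positional Embeddings: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

DroPE extends the context of a language model by removing its rotary embeddings (RoPE), recalibrating the weights and rescaling the attention logits. We ask how much retrieval the last two steps could deliver with the rotation left on. We answer this for one attention layer, optimizing over all queries and keys. Suppose a head has $M$ rotary planes, $r$ of which turn by at most a radian over a context of length $T$, and its logit scale is $\lambda\ln T$ with $\lambda$ at most polynomial in $M$. Then the number of keys it can retrieve is

$$\exp\Big(\widetilde\Theta\big(r+\min\{\lambda,\,M^{1/3}\}\big)\Big).$$

Dropping the embeddings sets $r=M$ and gives exponential capacity. When every plane rotates, capacity is polynomial under logarithmic temperature scaling, and sharper attention raises it only to $\exp(\widetilde\Theta(M^{1/3}))$. The upper bound holds for RoPE's geometric frequencies at finite length, for their standard rescalings, and for polynomially many heads. It makes no randomness assumption on weights or phases.

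## 1 Introduction

Gelberg et al. (2025) show that a pretrained transformer retrieves better from long contexts once its positional embeddings are removed. They explain the weakness of RoPE scaling by distribution shift: low frequencies must be compressed to keep their phases familiar, and the compression disturbs heads that match content.

That explanation concerns frozen weights. Their method, DroPE, also retrains the model, tunes its temperature and sometimes adds QKNorm. Could a RoPE layer with the same freedom learn to work around its rotation? If so, dropping the embeddings is a shortcut for optimization. If not, it adds capacity that training cannot supply.

We study this question on multi-key needle-in-a-haystack retrieval, one of the tasks on which DroPE was evaluated, and count the keys that a layer can tell apart.

**Contributions.**

1. In Section 3, we construct layers that retrieve $\exp(\Omega(M^{1/3}))$ keys however fast their planes turn.
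2. In Section 4, we prove our main result: for geometric frequencies, the exponent $1/3$ cannot be improved.
3. In Section 5, we compare RoPE, RoPE scaling and DroPE. Retrieving among $N$ keys takes head dimension $\widetilde\Theta(\ln^3N)$ when all planes rotate, and $O(\ln N)$ after dropping.

## 2 Preliminaries

**Self-attention with RoPE.** We identify a head of dimension $2M$ with $\mathbb C^M$, with one coordinate per rotary *plane*. For each key $x$ in a dictionary $[N]$, the head has a query vector $q_x$ and a key vector $k_x$ of norm at most 1. When the query is $x$, key $y$ at *depth* (relative distance) $\Delta\in\{0,\dots,T-1\}$ has logit $\beta f_{xy}(\Delta)$, where

$$f_{xy}(\Delta)=\operatorname{Re}\sum_{m=1}^M c^{xy}_m e^{\mathrm i\omega_m\Delta},\qquad c^{xy}_m=\overline{q_{x,m}}\,k_{y,m}.$$

Note that $\|c^{xy}\|_1\le1$. The scale $\beta$ absorbs the vector norms, the QKNorm gains and the inverse temperature. We take $T\ge2$ and write

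$$\beta=\lambda\ln T,\qquad n=\min\{\lambda,M^{1/3}\}.$$

Logarithmic temperature scaling, as used by DroPE, keeps $\lambda$ bounded as $T$ grows.

**Frequencies.** The frequencies are *$\rho$-lacunary*, for $\rho>1$, if $\omega_1\le1$ and $0\le\omega_{m+1}\le\omega_m/\rho$. RoPE with base $b$ is lacunary with $\rho=b^{1/M}$. Multiplying the frequencies by nonincreasing factors in $[0,1]$ preserves this property. This covers position interpolation (PI), NTK scaling, YaRN and DroPE, for which all the factors are zero.

Plane $m$ is *slow* if $\omega_mT\le1$ and *fast* otherwise. We write $\mathcal S$ and $\mathcal F$ for the two sets, and $r=|\mathcal S|$.

**Multi-key retrieval.** A *haystack* for $x$ places a key other than $x$ at every depth. Inserting the *needle* at depth $\Delta$ replaces the key there by $x$. Each head then takes a softmax over the $T$ depths.

> **Definition 2.1 (Retrieval capacity).** A layer *retrieves* $x$ with accuracy $p$ and weight $\alpha$ if, for every haystack, there are at least $pT$ needle depths at which some head gives the needle weight at least $\alpha$. The capacity $N^*(H,p,\alpha)$ is the largest $N$ for which some $H$-head layer retrieves every key in $[N]$.

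The heads share their frequencies. Their query and key vectors are arbitrary and may depend on $T$. Upper bounds on $N^*$ therefore survive any retraining of these vectors, including training at the target length.

## 3 Rotating planes can support retrieval

A fast plane contributes a score whose sign changes with depth, which suggests that it cannot help to match content (Chiang and Yogatama, 2025). However, rotation does not change which planes a vector occupies.

> **Observation 1.** Keys can be encoded by their supports. The number of keys retrievable in this way is exponential in the number of slow planes, and exponential in the cube root of the number of arbitrary planes.

**Proposition 3.1.** If $\lambda\ge4$, then $N^*(1,1,\tfrac12)\ge e^{\lfloor r/120\rfloor}$.

**Theorem 3.2.** For any frequencies and any $H\ge1$,

$$N^*\big(H,\,1-(2/3)^H,\,\tfrac12\big)\ \ge\ \big(64M/n^3\big)^{\lfloor n/400\rfloor}.$$

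To see where the exponent comes from, give each key $K$ planes, with at most $s$ shared by any two keys. At a typical depth, the needle's $K$ contributions add incoherently to about $\sqrt K$. Somewhere in the haystack, a distractor's $s$ contributions may align. So we need $K\gtrsim s^2$. Typical supports overlap in $K^2/M$ planes, which requires $s^4/M\lesssim s$. At $s\approx M^{1/3}$ there is room for $e^{\Omega(s)}$ supports. All proofs are in Appendix B.

## 4 Recalibration cannot overcome rotation

The construction ignores many options. Queries could differ from keys, amplitudes could span many scales, and phases could exploit arithmetic relations between the frequencies. None of these changes the exponent.

> **Observation 2.** Once the dictionary exceeds the cube-root bound, some key is missed by every head at almost every depth. It receives little more weight than uniform attention would give it.

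### 4.1 Theoretical analysis

Fix $\rho>1$, $A\ge1$ and $\varepsilon\in(0,\tfrac12]$. The letter $C$ denotes sufficiently large constants depending only on these. We assume $\rho$-lacunary frequencies and

$$M\ge C,\qquad T\ge M^C,\qquad 1\le\lambda,\ H,\ 1/p\le M^A. \tag{1}$$

The condition on $T$ is automatic once more than a constant multiple of $\ln M$ planes are fast, because $T>\rho^{|\mathcal F|-1}$. Put $u=\ln(26H/p)$.

**Warm-up: logarithmic temperature gives polynomial capacity.** On average over a large set of depths, only a few fast planes can be strongly biased. This already limits heads with bounded $\lambda$.

**Proposition 4.1.** Under (1),

$$\ln N^*(H,p,T^{\varepsilon-1})\le Cr\ln(2\lambda)+Cu\lambda^2\ln M .$$

**Sharper attention saturates at the cube root.** For large $\lambda$ this bound says little. Our main theorem makes the dependence on $\lambda$ linear and stops it at $M^{1/3}$.

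> **Theorem 4.2.** Under (1),
> $$\ln N^*(H,p,T^{\varepsilon-1})\ \le\ C\big(r+u\min\{\lambda,M^{1/3}\}\big)\ln M+(\ln M)^C .$$

In a large dictionary, many keys nearly agree on their slow planes and their strongest fast planes. We start from a depth at which one such key is retrieved. We then shift the depth so that the shared planes barely move, while the remaining planes of a competing key align. The needle gains only an $\ell_2$ norm from its remaining planes, whereas the competitor gains an $\ell_1$ norm. A rank bound shows that few keys can all win this comparison.

The main step is to construct these shifts at integer depths inside a finite context (Lemma B.4).

## 5 DroPE restores exponential capacity

**Corollary 5.1.** Fix $H$ and $0<p\le1-(2/3)^H$, and let the constants depend on them. Assume (1) and $\lambda\ge400$. For every weight $\alpha\in[T^{\varepsilon-1},\tfrac12]$,

$$\frac1C\Big(r+n\ln\frac{2M}{n^3}\Big)\ \le\ \ln N^*(H,p,\alpha)\ \le\ C(r+n)\ln M+(\ln M)^C .$$

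This combines Proposition 3.1 with Theorems 3.2 and 4.2. Together with Proposition 4.1, it gives the following capacities. Here $\widetilde\Theta$ hides powers of $\ln M$.

| Logit scale $\lambda\ln T$ | All planes fast ($r=0$) | After dropping ($r=M$) |
|---|---|---|
| $\lambda\ge400$ constant | $M^{\Theta(1)}$ | $e^{\Theta(M)}$ |
| $(\ln M)^C\le\lambda\le M^{1/4}$ | $M^{\Theta(\lambda)}$ | $e^{\widetilde\Theta(M)}$ |
| $M^{1/3}\le\lambda\le M^A$ | $e^{\widetilde\Theta(M^{1/3})}$ | $e^{\widetilde\Theta(M)}$ |

Unscaled RoPE has $r=0$ as soon as $T\ge b$. PI holds $r$ at its training value, and DroPE raises it to $M$.

> **Observation 3.** Compressing frequencies is necessary even when the layer may be retrained. In the setting of Corollary 5.1, retrieving $N\ge\exp(M^{1/3}\ln^2M)$ keys requires $\Omega(\ln N/\ln M)$ planes with $\omega_m\le1/T$.

**Remark 5.2.** Some separation of the frequencies is essential. Suppose all planes share one frequency. Apply the code of Proposition 3.1 to all $M$ planes, and use three heads with query phases $0$ and $\pm2\pi/3$. At every depth, some head scores the needle at least $\tfrac12$, while distractors never score above $\tfrac14$. For $\lambda\ge4$, this retrieves $e^{\lfloor M/120\rfloor}$ keys with accuracy 1. The loss in Theorem 4.2 thus comes from planes rotating relative to one another.

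## 6 Related work

Barbero et al. (2025) associate low frequencies with semantic attention and show that a single rotating frequency cannot attend robustly to a token in long contexts. Closest to our question, Chiang and Yogatama (2025) train free query and key vectors on a retrieval task. They find that fast planes go largely unused, and hypothesize that these planes are useless at long range. Oskin (2026) reports related measurements. Our theorems quantify this hypothesis: fast planes are usable, but $M$ of them are worth about $M^{1/3}$ slow ones.

Du et al. (2026) and Wu et al. (2026) analyze how RoPE scores for given queries and keys fail to separate tokens and positions. Wang et al. (2026) derive frequency requirements for retrieval with two token types, and Jerad et al. (2026) study finite-precision RoPE through formal languages. We optimize over an entire dictionary instead. We know of no earlier matching bounds on its size.

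Our tools come from harmonic analysis and coding theory. Lemma A.2 is Chang's (2002) inequality, proved in the usual way from Rudin's (1960). Lemma B.1 is the Gilbert–Varshamov argument. Lemma B.4 combines the classical Riesz-product proof of Sidon's theorem (see Zygmund, 1959) with smoothing over Bohr sets. The tensor-power rank bound follows Welch (1974) and Alon (2009).

## 7 Discussion and extensions

Dropping positional embeddings gives an attention layer capacity that recalibration and polynomial temperature scaling cannot match.

The result has three limits. First, it concerns one layer whose queries and keys depend only on content. Earlier layers could in principle compute positions and cancel the rotation. Second, it is asymptotic in $M$ at a fixed frequency ratio $\rho$. Its constants are too large to predict benchmark scores at head dimension 64 or 128. Third, a factor $\ln M$ separates our bounds on $\ln N^*$ in the saturated regime, and we do not treat superpolynomial $\lambda$.

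Remark 5.2 suggests an experiment between RoPE and DroPE: recalibrate a model after tying the frequencies within each head.

## Appendix A Extended preliminaries

**Notation.** For $c\in\mathbb C^M$, let $f_c(\Delta)=\operatorname{Re}\sum_m c_me^{\mathrm i\omega_m\Delta}$, and let $c_J$ be the restriction of $c$ to $J$. For a finite measure $\nu$ on $\mathbb Z$, let $\hat\nu(\xi)=\sum_\Delta\nu(\Delta)e^{\mathrm i\xi\Delta}$. For a probability measure, $\mathbb E_\nu f_c=\operatorname{Re}\sum_mc_m\hat\nu(\omega_m)$.

We use the standard volume bound: for $\delta\le1$, the unit ball of $\mathbb C^l$ splits into at most $(5/\delta)^{2l}$ cells of diameter at most $\delta$.

**Color classes.** Put $\eta=(1-1/\rho)/16$. Let $\kappa$ be the least integer with $\rho^\kappa\ge\max\{1+1/\eta,\,2^{4/\varepsilon}\}$. The residues modulo $\kappa$ split $\mathcal F$ into $\kappa$ *color classes*. The *band* of a fast plane $m$ is

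$$I_m=\{\xi:\ \eta\omega_m\le|\xi|\le3\omega_m\}.$$

**Lemma A.1.** Let $G$ be a subset of a color class. For $v\in\{0,\pm1\}^G$, put $\xi_v=\sum_{g\in G} v_g\omega_g$.

(a) If $v\neq0$ and $g$ is its first nonzero index, then $|\xi_v-v_g\omega_g|\le\eta\omega_g$. In particular, $\xi_v\in I_g$.

(b) If $m$ is fast, then $\omega_m+\xi_v\in I_m\cup\bigcup_{g\in G}I_g$, unless $m\in G$ and $v=-\mathbf 1_{\{m\}}$.

(c) $2^{|G|}\le2T^{\varepsilon/4}$.

*Proof.* (a) The later terms total at most $\omega_g/(\rho^\kappa-1)\le\eta\omega_g$.

(b) The case $v=0$ is clear, so let $g$ be as in (a). If $g\ne m$, put $\omega=\max\{\omega_g,\omega_m\}$. Then $16\eta\omega\le|\omega_m+v_g\omega_g|\le2\omega$, and (a) places $\omega_m+\xi_v$ in the band of the larger frequency. If $g=m$ and $v_g=1$, the sum lies in $I_m$. If $g=m$ and $v_g=-1$, apply (a) to the remaining terms of $v$.

(c) Fast frequencies lie in $(1/T,1]$, so $\rho^{\kappa(|G|-1)}\le T$. Now use $\rho^\kappa\ge2^{4/\varepsilon}$. ∎

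**Lemma A.2.** If $\nu_0$ is uniform on a nonempty set $E$ of depths, then

$$\sum_{m\in\mathcal F}|\hat\nu_0(\omega_m)|^2\le2\kappa\ln(13T/|E|).$$

*Proof.* Consider the Fejér probability measure on $\mathbb Z$,

$$w(\Delta)=\frac1{4\pi T}\left(\frac{\sin(\Delta/4T)}{\Delta/4T}\right)^2 .$$

It has $\hat w(\xi)=(1-2T|\xi|)_+$ on $[-\pi,\pi]$, and $w\ge1/(13T)$ at every depth.

Let $c$ be supported on a color class $G$. By Lemma A.1(a), $1/(2T)<|\xi_v|<\pi$ for $v\ne0$, so $\hat w(\xi_v)=0$. Apply $e^{az}\le\cosh a+z\sinh a$, valid for $|z|\le1$, to each plane and expand the product. Only the constant term survives, so

$$\mathbb E_we^{f_c}\le\prod_m\cosh|c_m|\le e^{\|c\|_2^2/2}.$$

Jensen's inequality and $\nu_0\le(13T/|E|)\,w$ give $\mathbb E_{\nu_0}f_c\le\ln(13T/|E|)+\|c\|_2^2/2$. Take $c_m=\overline{\hat\nu_0(\omega_m)}$ on $G$, so that the left side is $\|c\|_2^2$. Summing over the color classes proves the claim. ∎

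## Appendix B Theoretical results and proofs

### B.1 Proofs of Proposition 3.1 and Theorem 3.2

**Lemma B.1.** For positive integers $s\le K$ and $\ell$, there are at least $(s\ell/(eK))^s$ subsets of $[K\ell]$ of size $K$ whose pairwise intersections have size less than $s$.

*Proof.* View a word in $[\ell]^K$ as a set with one element in each of $K$ blocks. At most $\binom Ks\ell^{K-s}$ words agree with a given word in $s$ or more places. Greedy selection therefore yields at least $\ell^s/\binom Ks\ge(s\ell/(eK))^s$ words. ∎

In both proofs we use the following fact. If the needle's score $f_{xx}(\Delta)$ exceeds every distractor score by at least $1/\lambda$, then its weight is at least $T/(2T-1)\ge\frac12$. Both statements are trivial when the exponent is zero.

*Proof of Proposition 3.1.* Apply Lemma B.1 inside $\mathcal S$ with $s=\lfloor r/120\rfloor$, $K=4s$ and $\ell=30$. This gives at least $e^s$ sets $V_x$. Put $q_x=k_x=\mathbf 1_{V_x}/\sqrt K$. At all depths, $f_{xx}\ge\cos1>\frac12$ and $f_{xy}\le\frac14$ for $y\ne x$. ∎

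*Proof of Theorem 3.2.* Take $s=\lfloor n/400\rfloor$, $K=400s^2\le M$ and $\ell=\lfloor M/K\rfloor\ge M/(2K)$. Then

$$\frac{s\ell}{eK}\ge\frac{M}{(100s)^3}\ge\frac{64M}{n^3},$$

so Lemma B.1 supplies enough sets $V_x$. In every head, put $k_x=\mathbf 1_{V_x}/\sqrt K$. Obtain $q_x$ from $k_x$ by multiplying its coordinates by uniform random phases, independent across planes and heads. For all phases and depths, $f_{xy}\le s/K$ when $y\ne x$.

At a fixed depth, $Kf_{xx}(\Delta)$ is a sum of $K$ independent cosines of uniform angles. Each has variance $\frac12$ and third absolute moment $4/(3\pi)$. The Berry–Esseen inequality, with constant 1, gives

$$\Pr[Kf_{xx}(\Delta)\ge2s]\ge1-\Phi(\sqrt2/10)-1.21/\sqrt K>\tfrac13,$$

where $\Phi$ is the standard normal distribution function. On this event the margin is at least $s/K=1/(400s)\ge1/\lambda$.

The expected fraction of depths at which some head has this margin is thus at least $1-(2/3)^H$. For each $x$, fix phases that attain at least the expectation. ∎

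### B.2 Proof of Proposition 4.1

For the rest of the paper, assume (1) and fix a layer that retrieves $N\ge2$ keys with accuracy $p$ and weight $T^{\varepsilon-1}$. Put

$$\gamma=\frac{\varepsilon}{4\lambda},\qquad \delta=\frac{p\gamma}{8H}.$$

Then $\delta\le\gamma/8$, and both $\ln(1/\delta)$ and $u$ are at most $C\ln M$. Call a probability measure on the depths *spread* if its atoms are at most $8HT^{\varepsilon/4-1}/p$. We first reduce to one head.

**Lemma B.2.** There are a head and a set $X$ of at least $N/H$ keys with the following property. For each $x\in X$, there are a number $Q_x$ and a set of depths $E_x\subseteq[\delta T,\,T-1-\delta T]$ with $|E_x|\ge pT/(2H)$ such that:

(a) $f_{xx}\ge Q_x+\gamma$ on $E_x$;

(b) $\mathbb E_\nu f_{xy}\le Q_x+\delta$ for every $y\ne x$ and every spread $\nu$.

*Proof.* Fix $x$ and put $T_0=\lceil T^{1-\varepsilon/2}\rceil$. For head $h$, let $Q^h$ be the $T_0$-th largest of the $T$ numbers $\max_{y\ne x}f^h_{xy}(\Delta)$.

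Let each head in turn claim $\lfloor T_0/H\rfloor\ge T^{1-3\varepsilon/4}+1$ unclaimed depths among its top $T_0$. Place a maximizing distractor for that head at each claimed depth, and fill the other depths arbitrarily. If head $h$ gives the needle weight at least $T^{\varepsilon-1}$ at depth $\Delta$ in this haystack, then

$$e^{\beta f^h_{xx}(\Delta)}\ge T^{\varepsilon-1}\,T^{1-3\varepsilon/4}\,e^{\beta Q^h}.$$

This says that $f^h_{xx}(\Delta)\ge Q^h+\gamma$.

Some head succeeds at $pT/H$ or more depths. Assign $x$ to that head and put $Q_x=Q^h$. Discarding at most $2\delta T+2\le pT/(2H)$ depths near the two ends leaves $E_x$. Some head is assigned at least $N/H$ keys, and these form $X$.

For (b), at most $T^{1-\varepsilon/2}$ depths have $f_{xy}>Q_x$. Their mass under $\nu$ is at most $8HT^{-\varepsilon/4}/p\le\delta/2$, by (1). Finally, $f_{xy}-Q_x\le2$ everywhere. ∎

From now on we work in this head. Let $\nu_x$ be uniform on $E_x$. It is spread, and Lemma A.2 gives

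$$\sum_{m\in\mathcal F}|\hat\nu_x(\omega_m)|^2\le2\kappa u. \tag{2}$$

*Proof of Proposition 4.1.* For distinct $x,y\in X$, Lemma B.2, inequality (2) and Cauchy–Schwarz give

$$\gamma/2\le\mathbb E_{\nu_x}(f_{xx}-f_{xy})\le\|(k_x-k_y)_{\mathcal S}\|_2+\sqrt{2\kappa u}\,\|(k_x-k_y)_{\mathcal F}\|_\infty .$$

For each key, record two things:

- the cell of diameter at most $\gamma/8$ that contains $(k_x)_{\mathcal S}$;
- the real and imaginary parts of $(k_x)_{\mathcal F}$, rounded toward zero to multiples of $\zeta=\gamma/(8\sqrt{2\kappa u})$.

For two keys with equal records, the right side above would be at most $(1+2\sqrt2)\gamma/8<\gamma/2$. So the records are distinct.

The rounded vector divided by $\zeta$ is an integer vector whose squared $\ell_2$ norm, and hence whose $\ell_1$ norm, is at most $\zeta^{-2}$. Therefore

$$N/H\le(40/\gamma)^{2r}(4M+1)^{\zeta^{-2}}.$$

Take logarithms and use $\ln H\le u$. ∎

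### B.3 Proof of Theorem 4.2

We need two lemmas about shifting the depth. Let $P\subseteq\mathcal F$ and $\theta\in(0,1)$. An integer $t$ is *quiet for $P$* if $|t|\le\theta T$ and $|e^{\mathrm i\omega_mt}-1|\le\theta$ for all $m\in P$. The second inequality then holds for all slow planes too. A fast plane $m$ is *blocked by $P$* if no quiet $t$ satisfies $\frac13\le\omega_mt\le1$.

**Lemma B.3.** The set $P$ blocks at most $C(|P|+1)\ln(8/\theta)$ planes.

*Proof.* Classify each depth $\Delta$ by $\lfloor\Delta/(\theta T)\rfloor$ and by the arcs of length at most $\theta$ that contain $e^{\mathrm i\omega_m\Delta}$, for $m\in P$. The largest class $Y$ has $|Y|\ge T(\theta/8)^{|P|+1}$, and all differences of its elements are quiet.

Let $\psi(\ell)$ be the largest number of points of $Y$ in a closed interval of length $\ell$, divided by $\ell$. Covering a long interval by short ones gives $\psi(\ell')\le2\psi(\ell)$ for $\ell'\ge\ell$.

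Suppose $m$ is blocked and $\ell=1/\omega_m$. No difference of points of $Y$ lies in $[\ell/3,\ell]$. The points in an interval of length $\ell$ therefore fit in one of length $\ell/3$, so $\psi(\ell)=\psi(\ell/3)/3$.

Let $1\le\ell_1<\dots<\ell_l<T$ be these lengths for the blocked planes of one color class, and put $\ell_0=\frac13$. Then $\psi(\ell_0)=3$ and $\ell_i/3\ge\ell_{i-1}$, so $\psi(\ell_i)\le\frac23\psi(\ell_{i-1})$. Hence

$$(\theta/8)^{|P|+1}\le|Y|/T=\psi(T)\le6\,(2/3)^l .$$

Solve for $l$ and sum over the $\kappa$ classes. ∎

**Lemma B.4 (Aligning some planes while holding others still).** For every $P\subseteq\mathcal F$, there are a set $J$ and a vector $\chi\in[0,1]^M$ such that:

- $P\subseteq J\subseteq\mathcal F$ and $|J|\le C(|P|+1)\ln^2M$;
- $\chi_m\ge1-\delta$ on $\mathcal S\cup P$, and $\chi_m=0$ outside $\mathcal S\cup J$;
- for every $x\in X$ and every $c$ with $\|c\|_1\le1$, some spread measure $\nu$ satisfies

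$$\mathbb E_\nu f_c\ \ge\ \operatorname{Re}\sum_m\chi_mc_m\hat\nu_x(\omega_m)+\frac{\|c_{\mathcal F\setminus J}\|_1}{2\kappa}-\delta. \tag{3}$$

*Proof.* **A random shift.** Put $\delta'=2^{-M-1}\delta$. Let $B\le CM$ be the least integer with $\cos^{2B}(\eta/12)\le\delta'$, and put $\theta=\eta\delta/(12BM)$.

Let $P_1$ consist of $P$ and the planes it blocks. Let $J$ consist of $P_1$ and the planes that $P_1$ blocks. Since $\ln(8/\theta)\le C\ln M$, two applications of Lemma B.3 give the bound on $|J|$.

For each $m\in\mathcal F\setminus P_1$, choose an integer $t_m$ with $\frac13\le\omega_mt_m\le1$. Take it quiet for $P_1$ if $m\notin J$, and quiet for $P$ otherwise. Let $\mu$ be the law of $\sum_m Z_mt_m$, where the $Z_m+B$ are independent $\mathrm{Binomial}(2B,\frac12)$ variables. Then $\mu$ is supported in $[-\delta T,\delta T]$, and

$$\hat\mu(\xi)=\prod_{m\in\mathcal F\setminus P_1}\cos^{2B}(\xi t_m/2)\in[0,1].$$

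This transform has three properties:

1. $\hat\mu(\omega_m)\ge1-\delta$ for $m\in\mathcal S\cup P$. Indeed, the shift is a sum of at most $BM$ integers that are quiet for $P$, and $BM\theta\le\delta$.
2. $\hat\mu(\xi)\le\delta'$ for $\xi\in I_m$ and $m\in\mathcal F\setminus P_1$. Indeed, $\eta/3\le|\xi t_m|\le3$.
3. $\hat\mu(\omega_m+\xi)\le\delta'$ for $m\in\mathcal S\cup P_1$, $\xi\in I_g$ and $g\in\mathcal F\setminus J$. Indeed, $\omega_mt_g$ is within $2\theta\le\eta/6$ of $2\pi\mathbb Z$. So $(\omega_m+\xi)t_g$ is at distance at least $\eta/6$ from $2\pi\mathbb Z$.

Set $\chi_m=\hat\mu(\omega_m)$ on $\mathcal S\cup P_1$, and $\chi_m=0$ elsewhere.

**Tilting the shift.** Given $c$, choose $G\subseteq\mathcal F\setminus J$ inside one color class with $\|c_G\|_1\ge\|c_{\mathcal F\setminus J}\|_1/\kappa$. Form the Riesz product

$$R(\Delta)=\prod_{g\in G}\big(1+\cos(\omega_g\Delta+\arg c_g)\big)=\sum_{v\in\{0,\pm1\}^G}R_ve^{\mathrm i\xi_v\Delta}.$$

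Here $0\le R\le2^{|G|}$, $R_0=1$ and $\sum_v|R_v|=2^{|G|}$. The nonnegative measure $\nu'=R\cdot(\nu_x*\mu)$ is supported on the depths, and

$$\hat\nu'(\xi)=\sum_vR_v\,\hat\nu_x(\xi+\xi_v)\,\hat\mu(\xi+\xi_v).$$

We evaluate this sum at $0$ and at each $\omega_m$. By Lemma A.1 and properties 2 and 3, all terms but at most one have $\hat\mu\le\delta'$. Up to an error of $2^M\delta'=\delta/2$, the values are as follows.

| $\xi$ | Value of $\hat\nu'(\xi)$ | Reason |
|---|---|---|
| $0$ | $1$ | A.1(a), property 2 |
| $\omega_m$, $m\in\mathcal S\cup P_1$ | $\chi_m\hat\nu_x(\omega_m)$ | A.1(a), property 3 |
| $\omega_m$, $m\in G$ | $\frac12e^{-\mathrm i\arg c_m}$ | A.1(b), property 2 |
| any other $\omega_m$ | $0$ | A.1(b), property 2 |

Let $\nu=\nu'/\hat\nu'(0)$. Then $|\hat\nu-\hat\nu'|=|\hat\nu|\,|1-\hat\nu'(0)|\le\delta/2$. So the table describes $\hat\nu$ up to an error of $\delta$, which proves (3).

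By Lemma A.1(c), the atoms of $\nu$ are at most $2\cdot2^{|G|}/|E_x|\le8HT^{\varepsilon/4-1}/p$. Hence $\nu$ is spread. ∎

*Proof of Theorem 4.2.*

**Parameters.** Choose an integer $L$ with $2\le L\le C\ln^2M$ such that Lemma B.4 gives $|J|\le Lj/2$ whenever $j\ge1$ and $|P|\le j$. Put

$$U=8\kappa^3u,\qquad W=4n/\varepsilon,\qquad D=Un^{1/4},\qquad j_i=L^i\lceil48UD^2\rceil .$$

Let $i_*$ be the least integer with $D^{i_*}>U/\gamma^2$. Since $\lambda\le n^{3A}$ and $U\ge2$, we have $i_*\le C$. Finally, put $j^*=\max\{Lj_{i_*},\lceil8UW\rceil\}$. Then

$$j^*\le Cun+\sqrt n\,(\ln M)^C\le Cun+(\ln M)^C, \tag{4}$$

where the last step uses the AM–GM inequality and enlarges $C$.

**Choosing the strong planes.** For $x\in X$, rank the fast planes by decreasing $|c^{xx}_m|$. Call the sorted values $a_1\ge a_2\ge\cdots$, padded with zeros. Their sum is at most 1.

Call $x$ *flat* if $a_{j_i}\le Da_{j_{i+1}}$ for some $0\le i<i_*$, and in that case put $j=j_i$. Otherwise put $j=j_{i_*}$. Let $P$ consist of the fast planes of rank at most $j$, and take $J$ and $\chi$ from Lemma B.4. Define

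$$\sigma_x^2=\sum_{i>j}a_i^2,\qquad\tau_x=\sqrt U\,\sigma_x .$$

If $x$ is not flat, then $\sigma_x^2\le a_j\le D^{-i_*}$, so $\tau_x<\gamma$.

**Types.** The *type* of $x$ consists of:

- its set $J$;
- the ordered list of its fast planes of rank at most $j^*$;
- the cell of diameter at most $\delta$ that contains $(k_x)_{\mathcal S\cup J}$, in a partition fixed for each $J$.

Since $|J|\le j^*$, the number of types is at most

$$(M+1)^{2j^*}(5/\delta)^{2(r+j^*)}\le\exp\big(C(r+j^*)\ln M\big). \tag{5}$$

We will show that each type contains at most $j^*+2M^{\lceil n\rceil}$ keys. Together with (4), (5) and $N\le H|X|$, this proves the theorem. Suppose that some type contains more.

**Comparing a needle with a competitor.** Let $x\ne y$ have this type. Apply (3) with the set $P$ of $x$ and with $c=c^{xy}$.

Replacing $c^{xy}$ by $c^{xx}$ in the first term of (3) costs at most $\|(k_x-k_y)_{\mathcal S\cup J}\|_2\le\delta$. Replacing $\chi_m$ by 1 then costs at most $\delta$ on $\mathcal S\cup P$. By (2), it costs at most $\sqrt{2\kappa u}\,\sigma_x$ on $\mathcal F\setminus P$. The resulting term is $\mathbb E_{\nu_x}f_{xx}$. Both parts of Lemma B.2 now give

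$$Q_x+\delta\ \ge\ Q_x+\gamma-3\delta-\sqrt{2\kappa u}\,\sigma_x+\frac{\|c^{xy}_{\mathcal F\setminus J}\|_1}{2\kappa}.$$

Since $4\delta\le\gamma/2$, multiplying by $2\kappa$ yields

$$\gamma+\|c^{xy}_{\mathcal F\setminus J}\|_1\le\tau_x. \tag{6}$$

In particular, every key of this type has $\tau_x\ge\gamma$ and is flat.

**Symmetrizing.** Define nonnegative vectors $z_x$, indexed by $\mathcal F\setminus J$, by $z_{x,m}=\sqrt{|c^{xx}_m|/\tau_x}$. The identity $c^{xx}_mc^{yy}_m=c^{xy}_mc^{yx}_m$, Cauchy–Schwarz and (6) give

$$\langle z_x,z_y\rangle=\frac{1}{\sqrt{\tau_x\tau_y}}\sum_{m\in\mathcal F\setminus J}\sqrt{|c^{xy}_m|\,|c^{yx}_m|}\ \le\ 1\qquad(x\ne y). \tag{7}$$

**Few keys have large coordinates.** Fix a positive integer $i$ with $2|J|\le i\le j^*$, and suppose two keys of the type each satisfy $a_i>2\tau_x/i$. They share their first $i$ planes, and at least $i/2$ of these lie outside $J$. On those planes both vectors $z$ exceed $\sqrt{2/i}$, contradicting (7). So all but at most $j^*$ keys of the type satisfy

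$$a_i\le2\tau_x/i\quad\text{for all positive } i\in[\,2|J|,\,j^*\,]. \tag{8}$$

**Few keys have large norm.** We claim that all but at most $2M^{\lceil n\rceil}$ keys of the type satisfy

$$\|z_x\|_2^2\le W. \tag{9}$$

If $n=\lambda$, every key does, because $\|z_x\|_2^2\le1/\tau_x\le1/\gamma=W$.

Otherwise $n=M^{1/3}$. Put $l=\lceil n\rceil$ and suppose that $N'$ keys violate (9). By (7), their normalized vectors have pairwise inner products in $[0,1/W]$. The $l$-th tensor powers of these unit vectors lie in a space of dimension

$$d_*=\binom{M+l-1}{l}\le(2eM/l)^l\le(W^2/2)^l .$$

Their Gram matrix $\Gamma$ has rank at most $d_*$, so

$$N'^2=(\operatorname{tr}\Gamma)^2\le d_*\|\Gamma\|_F^2\le d_*\big(N'+N'^2W^{-2l}\big)\le d_*N'+N'^2/2 .$$

Hence $N'\le2d_*\le2M^l$, as claimed.

**The contradiction.** Since the type has more than $j^*+2M^{\lceil n\rceil}$ keys, one of them, $x$, satisfies both (8) and (9). It is flat, so $a_j\le Da_{Lj}$. Also $2|J|\le Lj\le j^*$. We split $\sigma_x^2=\sum_{i>j}a_i^2$ into four parts:

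- Ranks in $(j,Lj]$ contribute at most $Lj\,D^2\big(2\tau_x/(Lj)\big)^2\le4D^2\tau_x^2/j_0$.
- Ranks in $(Lj,j^*]$ contribute at most $\sum_{i>Lj}4\tau_x^2/i^2\le4\tau_x^2/j_0$.
- Planes in $J$ of rank above $j^*$ contribute at most $|J|(2\tau_x/j^*)^2\le4\tau_x^2/j_0$.
- Planes outside $J$ of rank above $j^*$ contribute at most $a_{j^*}\,\tau_x\|z_x\|_2^2\le2W\tau_x^2/j^*$.

By the choice of $j_0$ and $j^*$,

$$\sigma_x^2\le\Big(\frac{12D^2}{j_0}+\frac{2W}{j^*}\Big)\tau_x^2\le\frac{\tau_x^2}{2U}=\frac{\sigma_x^2}{2}.$$

This forces $\tau_x=0$, contradicting $\tau_x\ge\gamma$. ∎
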